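# THE SHARP STABILITY MARGIN FOR CONSISTENCY OF BURG ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each fixed stationary autoregression, the Burg and least squares estimators have the same bias to order $O(1/n)$. We determine how close to the admissible boundary the Burg fit remains consistent. Consider stationary Gaussian AR($p$) models, $p\ge2$, whose characteristic roots have modulus at most $1-\delta_n$, and put $m=\lfloor p/2\rfloor$. The Burg estimates of the coefficients and innovation variance are uniformly consistent if and only if $\delta_n n^{2m/(2m-1)}\to\infty$. At the critical margin least squares is still consistent, while the Burg fit has an explicit random limit. For odd $p$ the bias of the last Burg coefficient then does not tend to zero. The main tool is an inequality, valid for arbitrary data, which compares the output power of a filter in the sample with its power under the fitted spectrum.

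## 1. INTRODUCTION AND SUMMARY

Zhang and McLeod (2006) showed that in low-order autoregressions the Burg estimator has the same $O(1/n)$ bias as least squares. Hainz (1994) obtained this equality for every fixed order. The common bias coefficient stays bounded at the admissible boundary, where the Yule–Walker bias becomes very large (Tjøstheim and Paulsen, 1983). This suggests that Burg's method can be trusted near the boundary. However, these expansions hold the parameters fixed as $n$ grows, so they do not say how near.

We answer this question for every order. If the roots stay at distance at least $\delta_n$ from the unit circle, the Burg fit is uniformly consistent exactly when $\delta_n$ is of larger order than $n^{-2m/(2m-1)}$, where $m=\lfloor p/2\rfloor$. The critical margin is $n^{-2}$ for $p=2,3$, $n^{-4/3}$ for $p=4,5$ and $n^{-6/5}$ for $p=6,7$. Least squares is consistent at every polynomial margin. For odd $p\ge3$, the largest Burg bias over the admissible region has lower limit at least one, although the bias at each point is $O(1/n)$.

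The failure is caused by a known end effect. For a sampled sinusoid, Burg's method makes a phase-dependent frequency error and may split the spectral line (Fougere, Zawalick and Radoski, 1976; Swingler, 1979, 1980). That literature treats sinusoids, with or without added noise. Least squares has been studied in nearly unstable autoregressions, for example by Badreau and Proïa (2022). We know of no earlier consistency threshold for the Burg estimator.

The main work is to show that no arrangement of roots is worse than an $m$-fold complex pair. We treat Burg's recursion as an orthogonalization in which end effects play the part of rounding errors. The use of the triangular part of a Gram matrix is borrowed from Paige's (1980) analysis of the Lanczos algorithm. Theorem 1 is related in spirit to the results of Greenbaum (1989) and Knizhnerman (1996) for that algorithm. It gives a relative error bound with no condition number, which is what the sharp exponent requires. Section 2 gives the general tools, Section 3 proves consistency above the critical margin, and Section 4 finds the limit at that margin.

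## 2. SAMPLE AND FITTED FILTER POWERS

Let $z_1,\dots,z_n$ be real observations. Let $\mathcal P_j$ be the real polynomials of degree at most $j$. For $P=\sum c_ix^i$ write $(Pz)_t=\sum c_iz_{t+i}$, and for $P,S\in\mathcal P_j$ put
$$\langle P,S\rangle_j=\frac1n\sum_{t=1}^{n-j}(Pz)_t(Sz)_t .$$
Write $Q(P,S)=\langle P,S\rangle_p$ and $Q(P)=Q(P,P)$.

Burg's recursion starts from $\Phi_0=1$ and $\hat\sigma_0^2=\langle1,1\rangle_0$. With $\Phi_j^*(x)=x^j\Phi_j(1/x)$, it sets
$$k_j=\frac{2\langle x\Phi_{j-1},\Phi^*_{j-1}\rangle_j}{\langle x\Phi_{j-1},x\Phi_{j-1}\rangle_j+\langle \Phi^*_{j-1},\Phi^*_{j-1}\rangle_j},\qquad \Phi_j=x\Phi_{j-1}-k_j\Phi^*_{j-1},\tag{1}$$
and $\hat\sigma_j^2=(1-k_j^2)\hat\sigma_{j-1}^2$. The coefficient estimates are given by $\Phi_p=x^p-\hat\phi_1x^{p-1}-\dots-\hat\phi_p$. In particular $\hat\phi_p=k_p$.

Assume that the matrix with rows $X_t=(z_t,\dots,z_{t+p})$, $1\le t\le n-p$, has full column rank. Then $|k_j|<1$. Let $\varepsilon$ be the larger of the leverages of the first and last rows, that is, the least number such that
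$$(Pz)_t^2\le\varepsilon\, nQ(P)\qquad(t=1,\ n-p;\ P\in\mathcal P_p).$$

The fitted spectral measure on the circle $x=e^{\mathrm i\omega}$ is $d\mu=\hat\sigma_p^2|\Phi_p|^{-2}d\omega/2\pi$. Denote its inner product and norm by $(\cdot,\cdot)$ and $\|\cdot\|$. The polynomials $q_j=\Phi_j/\hat\sigma_j$, $0\le j\le p$, are orthonormal for $\mu$, and their zeros lie in the open unit disc (Simon, 2005, §1.7). Put $q_j^*=\Phi_j^*/\hat\sigma_j$ and $D=x-1$. In this section all constants depend only on $p$.

**THEOREM 1.** *Let $\varepsilon\le h\le1/2$. Then $Q(\Phi_j)=\hat\sigma_j^2(1+O(\varepsilon))$ for $j\le p$. If the zeros of $F\in\mathcal P_p$ have modulus at most $1-h$, then*
$$\big|Q(F)-\|F\|^2\big|\le C\frac\varepsilon h\|F\|^2.\tag{2}$$
*If also $P=D^dF\in\mathcal P_p$, then*
$$\big|Q(P)-\|P\|^2\big|\le C\frac\varepsilon h\|P\|^2+C|F(1)|\,\|D^d\|\,\|P\|.\tag{3}$$

*Proof.* The definition of $\varepsilon$ gives $Q(xP)\le2Q(P)$ on $\mathcal P_{p-1}$. Hence the differences
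$$Q(xP,xS)-Q(P,S),\qquad\langle P,S\rangle_j-Q(P,S),\tag{4}$$
which consist of end terms, are $O(\varepsilon)\{Q(P)Q(S)\}^{1/2}$ whenever they are defined.

*Step 1: one stage.* Put $f=xq_{j-1}$, $b=q^*_{j-1}$, $k=k_j$ and $\rho=(1-k^2)^{1/2}$. Then $\rho q_j=f-kb$ and $\rho q_j^*=b-kf$. Equation (1) says that $2\langle f,b\rangle_j=k(\langle f,f\rangle_j+\langle b,b\rangle_j)$. Expanding gives
$$\langle q_j,q_j\rangle_j=\langle f,f\rangle_j,\quad\langle q^*_j,q^*_j\rangle_j=\langle b,b\rangle_j,\quad\langle b,q_j\rangle_j+\langle f,q_j^*\rangle_j=0 .$$
By (4) and induction, $Q(q_j)$, $Q(q_j^*)$ and $Q(xq_{j-1})$ are all $1+O(\varepsilon)$. This proves the first assertion and shows that $Q(P)\le C\|P\|^2$ on $\mathcal P_p$. It also gives
$$Q(b,q_j)+Q(f,q_j^*)=O(\varepsilon).\tag{5}$$

*Step 2: an operator that nearly commutes with the shift.* Consider the ordered bases
$$\mathcal B_j=(xq_0,\dots,xq_{j-1},\,q_j^*,\,q_{j+1},\dots,q_p),\qquad0\le j\le p.$$
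The passage from $\mathcal B_{j-1}$ to $\mathcal B_j$ replaces the adjacent pair $(b,q_j)$ by
$$(f,q_j^*)=(kb+\rho q_j,\ \rho b-kq_j).$$
This is a reflection of their plane, so every $\mathcal B_j$ is orthonormal. Let $R_j$ be the operator whose matrix in $\mathcal B_j$ is the strictly upper triangular part of the Gram matrix of $Q$ in that basis.

The operators $R_{j-1}$ and $R_j$ differ only in their $2\times2$ block on this plane. The symmetric parts of the two blocks differ by $O(\varepsilon)$, since both Gram matrices have diagonal $1+O(\varepsilon)$. The skew parts differ by $O(\varepsilon)$ by (5), since a reflection reverses orientation. Thus $R=R_0$ satisfies $R=R_p+O(\varepsilon)$. By (4), $R_p(xq_l)=xRq_l+O(\varepsilon)$ for $l<p$.

It follows that $\Gamma P=R(xP)-xRP$ has norm $O(\varepsilon)$ on $\mathcal P_{p-1}$. Since $R$ strictly lowers degree, $\Gamma q_l=\sum_{j\le l}\Gamma_{jl}q_j$ with $\Gamma_{jl}=O(\varepsilon)$. Also $R$ is bounded, and
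$$Q(P)=\|P\|^2+2(RP,P)+O(\varepsilon)\|P\|^2.\tag{6}$$
From $R1=0$ we obtain $Rx^s=\sum_{i<s}x^i\Gamma x^{s-1-i}$. With $P[x,y]=\{P(x)-P(y)\}/(x-y)$, this reads
$$RP(x)=\sum_{j\le l<p}\Gamma_{jl}\,q_j(x)\int P[x,y]\,\overline{q_l(y)}\,d\mu(y).\tag{7}$$

*Step 3: moving off the circle.* Let $|x|=1$ and $x_r=(1+rh)x$. Since $P[x,y]$ has degree less than $p$ in $x$,
$$P[x,y]=\sum_{r=1}^p(-1)^{r-1}\binom pr\frac{P(x_r)-P(y)}{x_r-y}.\tag{8}$$
Here $|x_r-y|\ge h$ on the circle. The zeros of $q_j$ are in the disc, so $|q_j(x)|\le|q_j(x_r)|$. For $j\le l$, the polynomial $q_j[x_r,\cdot]$ is orthogonal to $q_l$. Therefore
$$\left|q_j(x)\int\frac{\overline{q_l(y)}}{x_r-y}\,d\mu\right|\le\left|\int\frac{q_j(y)\overline{q_l(y)}}{x_r-y}\,d\mu\right|\le\frac1h .$$
If no zero of $P$ is closer than $h$ to $x$, then $|P(x_r)|\le C|P(x)|$. In that case (7) and (8) give
$$|RP(x)|\le C\frac\varepsilon h\Big(|P(x)|+\|P\|\sum_j|q_j(x)|\Big).\tag{9}$$
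For $P=F$ this holds on the whole circle, and (6) gives (2).

For $P=D^dF$, inequality (9) holds when $|x-1|\ge h$. When $|x-1|<h$, use
$$P[x,y]=D(y)^dF[x,y]+F(x)\,D^d[x,y],$$
and apply (8) to $F[x,y]$. Both $|F(x)|$ and $|F(x_r)|$ are at most $C|F(1)|$. Hence
$$|RP(x)|\le C\frac\varepsilon h\big(|F(1)|\,\|D^d\|+\|P\|\big)\sum_j|q_j(x)|+C|F(1)|\,|RD^d(x)| .$$
Thus $\|RP\|\le C(\varepsilon/h)\|P\|+C|F(1)|\,\|D^d\|$, and (6) gives (3). ∎

From now on the data come from the stationary model
$$z_t=\phi_1z_{t-1}+\dots+\phi_pz_{t-p}+e_t,$$
with independent normal innovations of mean zero. By scale equivariance we take their variance to be one. Write
$$\Phi(x)=x^p-\phi_1x^{p-1}-\dots-\phi_p=\prod_i(x-\zeta_i),\qquad|\zeta_i|<1.$$
Then $\operatorname{Var}(Pz)_t=\int|P/\Phi|^2d\omega/2\pi$. The rank assumption holds almost surely for $n>2p$.

**THEOREM 2.** *Uniformly over the whole admissible region, $\varepsilon=O_p(1/n)$.*

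*Proof.* By time reversibility it suffices to treat the last row. Put $N=n-p$ and $M_N=\sum_{t\le N}X_t'X_t$. The leverage of that row is $(\det M_N-\det M_{N-1})/\det M_N$.

For $t_0<\dots<t_p$ with gaps $s_1,\dots,s_p$, let $g(s)=\mathrm E\det(X_{t_0},\dots,X_{t_p})^2\ge0$. By the Cauchy–Binet formula,
$$G(N):=\mathrm E(\det M_N-\det M_{N-1})=\sum_{s_1+\dots+s_p<N}g(s).$$
Since $G$ is nondecreasing, $\mathrm E\det M_N\ge(N/2)\,G(\lceil N/2\rceil)$.

Fix all the gaps except $s_i$. By the formula for Gaussian moments, $g$ is a linear combination of products of at most $p+1$ autocovariances $\gamma(s_i+c)$ with $c\ge-p$. Each of these obeys the recurrence with characteristic polynomial $\Phi$ on $s_i\ge1$. So $g$ obeys a recurrence of some order $J=J(p)$ whose characteristic roots $\xi$ lie in the closed unit disc. For each $L$, the polynomial $\prod(x^L-\xi^L)$ then also annihilates $g$. Hence
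$$g(s_i+JL)\le2^J\sum_{j<J}g(s_i+jL).$$
Take $L=\lfloor N/(4pJ)\rfloor$ and sum over successive blocks of length $L$. For large $N$ this gives $\sum_{s_i\le N}g\le C\sum_{s_i\le N/4p}g$. Applying it to each gap in turn yields
$$G(N)\le C\,G(\lceil N/2\rceil)\le (C/N)\,\mathrm E\det M_N.$$

Markov's inequality now controls the numerator of the leverage. For the denominator we use the inequality of Carbery and Wright (2001): a nonzero polynomial $W$ of degree at most $r$ in independent Gaussian variables satisfies $\Pr(|W|\le\eta\,\mathrm E|W|)\le C_r\eta^{1/r}$. We apply it to $W=\det M_N$ with $r=2p+2$. ∎

## 3. CONSISTENCY OF BURG ESTIMATORS IN AR($p$)

Let $\Theta_p(\delta)$ be the set of models with $\max|\zeta_i|\le1-\delta$. An estimator is *uniformly consistent* on $\Theta_p(\delta_n)$ if its error tends to zero in probability along every sequence of models chosen from these sets.

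**THEOREM 3.** *Let $p\ge2$ and $m=\lfloor p/2\rfloor$. The Burg estimator $(\hat\phi,\hat\sigma_p^2)$ is uniformly consistent on $\Theta_p(\delta_n)$ if and only if*
$$\delta_n\,n^{2m/(2m-1)}\to\infty.\tag{10}$$
*For odd $p$, condition (10) is also necessary and sufficient for $\hat\phi$ alone. The least squares estimators of $\phi$ and the innovation variance are uniformly consistent whenever $\delta_n\ge n^{-c}$ for some fixed $c$.*

Necessity is proved in Section 4. For sufficiency we apply Theorem 1 to a polynomial obtained by moving the roots of $\Phi$ slightly. This is straightforward unless more than $m$ roots gather near $1$ or $-1$. The following lemma handles that case. Put
$$a_j^2=\operatorname{Var}(D^jz)_t,\qquad b_j=a_j/a_{j-1}.$$
By the Cauchy–Schwarz inequality, $b_j$ is nondecreasing in $j$.

**LEMMA 1.** *If $1\le d\le p$ and $nb_d\to0$ along a sequence of models, then $\|D^d\|=O_p(a_d)$.*

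*Proof.* We may pass to subsequences freely. We use a split form of the recursion, as in Delsarte and Genin (1986). Put $u_0=1$ and
$$u_j=x\Phi_{j-1}+(-1)^j\Phi^*_{j-1},\quad v_j=x\Phi_{j-1}-(-1)^j\Phi^*_{j-1},\quad s_j=\frac{\langle u_j,u_j\rangle_j}{\langle u_j,u_j\rangle_j+\langle v_j,v_j\rangle_j}.$$
Then $u_1=D$, $v_1=2+D$, $1-k_j^2=4s_j(1-s_j)$ and $\Phi_j=(1-s_j)u_j+s_jv_j$. Also
$$u_{j+1}=(1-s_j)Du_j+s_j(2+D)v_j,\qquad v_{j+1}=(1-s_j)(2+D)u_j+s_jDv_j.\tag{11}$$

For $P=\sum c_lD^l$, possibly random, let $|P|_a=\sum|c_l|a_l$. If $P\in\mathcal P_j$, then
$$|D^lP|_a\le(a_{j+l}/a_j)|P|_a,\qquad\langle P,P\rangle_j^{1/2}=O_p(|P|_a).$$
For $l<d$ we have $\sum_{t\le n}|(D^{l+1}z)_t|=O_p(na_{l+1})=o_p(a_l)$. So if $P$ has degree less than $d$, then $Pz$ is nearly constant over the sample, and
$$\langle P,P\rangle_j^{1/2}=|(Pz)_1|+o_p(|P|_a).\tag{12}$$

Put $W_{j,l}=(D^lu_jz)_1/a_{j+l}$ for $j+l<d$. We show by induction on $j\le d$ that
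$$|u_j|_a=O_p(a_j),\qquad|v_j-2u_{j-1}|_a=o_p(a_{j-1}),\qquad s_j=O_p(b_j^2).\tag{13}$$
The first two statements hold for $j=1$. Suppose they hold up to $j$, and suppose for the moment that $1/W_{j-1,0}=O_p(1)$. Then (12) gives the third. For $j<d$ it gives, more precisely,
$$4s_j=b_j^2\{(W_{j,0}/W_{j-1,0})^2+o_p(1)\}.$$
Since $b_j^2a_{j-1}\le a_{j+1}$ and $b_{j+1}\to0$, equation (11) now gives the first two statements for $j+1$. It also gives
$$W_{j+1,l}=W_{j,l+1}+c_{j,l}\Big(\frac{W_{j,0}}{W_{j-1,0}}\Big)^2W_{j-1,l}+o_p(1),\qquad c_{j,l}=\frac{b_j^2}{b_{j+l}\,b_{j+l+1}}\in[0,1].\tag{14}$$
This recursion starts from $W_{1,l}=W_{0,l+1}$.

We may assume that the $c_{j,l}$ converge, and that the correlation matrix $\Sigma_n$ of the Gaussian vector $(W_{0,l})_{l<d}$ tends to some $\Sigma$. Start the limiting form of (14) from $\Sigma^{1/2}\xi$. It defines each $W_{j,0}$ as a rational function of $\xi$. We claim that none of these functions vanishes identically. They are then almost surely nonzero for standard normal $\xi$, and the continuous mapping theorem supplies the bound on $1/W_{j-1,0}$ at each step of the induction.

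To prove the claim, let $\mu_0$ be the true spectral measure, and put
$$g=\mathbf 1_{\{0<\omega<\pi\}}\sum_{l<d}|D|^l/a_l,\qquad y_l=a_l^{-1}\int D^lg\,d\mu_0 .$$
The norm of $g$ in $L^2(\mu_0)$ is at most $d$. The functions $D^l/a_l$ have Gram matrix $\Sigma_n$, so $y=\Sigma_n^{1/2}\xi_n$ for a complex vector $\xi_n$ of length at most $d$. On $(0,\pi)$ we have $D=\mathrm i|D|e^{\mathrm i\omega/2}$. Hence
$$\mathrm i^{-l}y_l=a_l^{-1}\int|D|^lg\,d\mu_0+O(b_{l+1}),$$
and the first term is at least $1/2$. A limit point $\xi$ of $\xi_n$ therefore makes every $\mathrm i^{-l}W_{0,l}$ positive. The limiting recursion (14) then makes every $\mathrm i^{-j-l}W_{j,l}$ positive. This proves the claim, and with it (13).

By (13), $\|\Phi_j\|=\hat\sigma_j=O_p(a_j)$ and $|\Phi_j|_a=O_p(a_j)$ for $j\le d$. Since $\Phi_j$ is monic of degree $j$, induction gives $\|D^j\|=O_p(a_j)$. ∎

*Proof of Theorem 3, except for necessity.*

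*Step 1: least squares.* Suppose $\delta_n\ge n^{-c}$. Let $Y_t=(z_t,\dots,z_{t+p-1})'$, $V=\sum Y_tY_t'$ and $T=\sum Y_te_{t+p}$, with sums over $t\le n-p$. By Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1), with probability at least $1-\eta$,
$$T'(V+I)^{-1}T\le\log\det(V+I)+2\log(1/\eta).$$
The left side is therefore $O_p(\log n)$, since $\operatorname{Var}z_t\le\delta_n^{-2p}$.

If $P-\Phi\in\mathcal P_{p-1}$ has coefficient vector $\beta$, then
$$nQ(P)=\sum e_{t+p}^2+2\beta'T+\beta'V\beta\ \ge\ \sum e_{t+p}^2-|\beta|^2-O_p(\log n).$$
The coefficients of $\Phi$ and $\Phi_p$ are bounded. So Theorems 1 and 2 give
$$\hat\sigma_p^2\ge1-o_p(1).\tag{15}$$

For $S\in\mathcal P_{p-1}$, filtering $Sz$ by $\Phi$ gives a shift of $Se$, and the absolute coefficients of $\Phi$ sum to at most $2^p$. Hence $V\ge4^{-p}nI/2$ with probability tending to one. It follows that $V^{-1}T\to0$ and $T'V^{-1}T/n\to0$ in probability. This is the assertion about least squares.

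*Step 2: reduction to a test polynomial.* Assume (10). Replacing $\delta_n$ by $\delta=\min(\delta_n,1/n)$ enlarges the set of models and preserves (10). Put
$$\tau=n^{-2m}\delta^{1-2m},\qquad K=\log(1/\tau),\qquad h=K/n.$$
Then $1/n\le\tau\to0$, and $\varepsilon/h\to0$ in probability. It suffices to find, along a further subsequence of any subsequence, a monic $P$ of degree $p$ whose zeros are within $5h$ of those of $\Phi$ and which satisfies
$$\int|P/\Phi-1|^2d\omega\to0,\qquad Q(P)-\|P\|^2=o_p(\|P\|^2+\|P\|).\tag{16}$$

Indeed, the first condition gives $Q(P)\to1$, and the second then gives $\|P\|\to1$. But
$$\|P\|^2=\hat\sigma_p^2+\|P-\Phi_p\|^2.$$
By (15), $\hat\sigma_p^2\to1$ and $\|P-\Phi_p\|\to0$. Since $|\Phi_p|\le2^p$ on the circle, the coefficients of $P-\Phi_p$ tend to zero, as do those of $P-\Phi$.

On the circle put $w(x)=h/\min_i|x-\zeta_i|$. Since $\int|x-\zeta_i|^{-2r}d\omega\le C\delta^{1-2r}$ for $1\le r\le m$, and $h\ge\delta$,
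$$\int(w^2+w^{2m})\,d\omega\le CK^{2m}\tau.\tag{17}$$
This tends to zero even after multiplication by any fixed power of $K$. At a point $x$ with at most $m$ roots within distance $h$,
$$|P(x)/\Phi(x)-1|\le\prod_i\Big(1+\frac{5h}{|x-\zeta_i|}\Big)-1\le C(w+w^m).\tag{18}$$
Because $\Phi$ is real, at most $m$ roots lie strictly above the real axis, and at most $m$ strictly below it.

*Step 3: no large cluster at $\pm1$.* Suppose at most $m$ roots lie within $4h$ of $1$, and at most $m$ within $4h$ of $-1$. A disc of radius $h$ centred on the circle either misses the real axis or lies within $4h$ of one of these points. So (18) holds everywhere. Take $P=\prod\{x-(1-h)\zeta_i\}$. Then (17) and (2) give (16).

*Step 4: a large cluster.* Burg's recursion is equivariant under $z_t\mapsto(-1)^tz_t$. We may therefore suppose that a fixed number $\nu>m$ of roots lie within $4h$ of $1$. Call these roots *near* and the others *far*. There are at most $m$ far roots. Put $A=\prod_{\rm far}|1-\zeta|$. We claim that on the circle
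$$\frac{h^m|D|^{\nu-m}A}{|\Phi|}\le Cw^m.\tag{19}$$
By symmetry take $\operatorname{Im}x\ge0$.

Suppose first that $|D|\le2h$. At least $\nu-m$ near roots have $\operatorname{Im}\zeta\le0$, and these satisfy $|D|\le\sqrt2\,|x-\zeta|$. The other $m$ near roots satisfy $h/|x-\zeta|\le w$. The far roots satisfy $|1-\zeta|\le2|x-\zeta|$. Multiplying gives (19).

Now suppose that $|D|>2h$. At most $m$ roots lie within $|D|/2$ of $x$. For if $\operatorname{Re}x\ge0$ such roots are above the real axis, and if $\operatorname{Re}x<0$ they are far. So the left side of (19) is at most
$$\Big(\frac h{|D|}\Big)^m\prod_i\Big(1+\frac{|D|}{|x-\zeta_i|}\Big)\le C\Big(\frac h{|D|}+w\Big)^m .$$
The near roots are within $3|D|$ of $x$, so $h/|D|\le3w$. This proves (19). It also shows that (18) applies wherever $|D|>2h$.

Pass to a subsequence along which $nb_j$ converges in $[0,\infty]$ for each $j\le\nu-m$. Let $d$ be the largest such $j$ with $nb_j\to0$, or $d=0$ if there is none. For $d<j\le\nu-m$, the numbers $nb_j$ are bounded away from zero. By (19) and (17),
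$$h^{\nu-d}Aa_d=O(K^p)\,h^mAa_{\nu-m}\to0.\tag{20}$$

Take $P=D^dF$, where
$$F=(x-1+h)^{\nu-d}\prod_{\rm far}\{x-(1-h)\zeta\}.$$
On the arc $|D|\le2h$ we have $|F|\le Ch^{\nu-d}A$. By (20), the integral of $|P/\Phi|^2$ over this shrinking arc tends to zero. Together with (17) and (18), this gives the first part of (16).

Lemma 1 gives $\|D^d\|=O_p(a_d)$ when $d\ge1$, and the same is immediate when $d=0$. So $|F(1)|\,\|D^d\|=o_p(1)$ by (20). Inequality (3) gives the second part of (16). ∎

## 4. BIAS OF BURG ESTIMATORS AT THE CRITICAL MARGIN

Fix $m\ge1$, $c>0$ and $0<\theta<\pi/(m+1)$. Choose $\theta_n\to\theta$ with $n\theta_n$ a multiple of $\pi$, and put $\lambda=e^{\mathrm i\theta_n}$ and $\delta=cn^{-2m/(2m-1)}$. Let $z$ be the stationary AR($2m$) process with $m$-fold roots at $(1-\delta)\lambda$ and $(1-\delta)\bar\lambda$. It belongs to $\Theta_p(\delta)$ for every $p\ge2m$.

**THEOREM 4.** *For this process, jointly in distribution,*
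$$\hat\sigma_{2m}^2\to1+H,\qquad k_{2m+1}\to\frac{H\cos\theta}{1+H},$$
*where*
$$H=\binom{2m-2}{m-1}\frac{\prod_{j=1}^m\sin^4j\theta}{4^{m-1}c^{2m-1}\sin^{2m}\theta}\;\mathcal E\cos^{2m}\Omega .$$
*Here $\mathcal E$ is standard exponential, $\Omega$ is uniform on $(0,2\pi)$, and they are independent.*

*Proof.* For a sequence $y_t$, write $y=o_p(c_n)$ if, for every fixed integer $i$, the quantities $n^{-1}\sum_{t\le n}y_{t+i}^2$, $y_i^2$ and $y_{n+i}^2$ are $o_p(c_n^2)$. Define $y=O_p(c_n)$ in the same way. Note that $n\delta\to0$.

*Step 1: approximation by a sinusoid.* Integrating over the two spectral peaks gives
$$n^{-2m}\operatorname{Var}z_t\to v=\binom{2m-2}{m-1}4^{1-m}c^{1-2m}(2\sin\theta)^{-2m}.$$
Let $z^\circ_t=\operatorname{Re}(Z\lambda^t)$ be the sinusoid that agrees with $z$ at $t=1,2$. The lag-one correlation of $z$ tends to $\cos\theta$. So $Z/n^m$ tends in distribution to a circular complex normal variable with mean square $2v$. With $U=x^2-2x\cos\theta_n+1$, we have $Uz^\circ=0$ and
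$$z-z^\circ=o_p(n^m),\qquad U^iz=o_p(n^{m-i})\ \ (0<i<m),\qquad(U^mz)_t=e_{t+2m}+o_p(1).\tag{21}$$

For the first statement, the transfer function of $z_t-z_t^\circ$ is bounded by $C\min(1,n|x-\lambda|,n|x-\bar\lambda|)$ for $|t|\le2n$. All but a vanishing fraction of the spectral mass lies within $(\delta/n)^{1/2}$ of $\lambda$ or $\bar\lambda$. The second statement follows from $\operatorname{Var}(U^iz)_t=O(\delta^{2i}n^{2m})$. For the third, the transfer function from $e$ to the error has squared $L^2$ norm $O(\delta)$.

Let $\mathcal C_j$ be the class of random polynomials $\sum_{i\le j}n^{i-j}U^iB_i$, where the $B_i$ have bounded degree and $O_p(1)$ coefficients. Put $\mathcal C_{-1}=\{0\}$. By (21),
$$Pz^\circ=O_p(n^{m-j}),\qquad Pz-Pz^\circ=o_p(n^{m-j})\qquad(P\in\mathcal C_j,\ j<m).\tag{22}$$

*Step 2: one stage on the sinusoid.* At stage $l$ write $\lambda\Phi_{l-1}(\lambda)=r_l\lambda^{l/2}e^{\mathrm i\psi_l}$, with $r_l\ge0$. Then $\Phi^*_{l-1}(\lambda)=r_l\lambda^{l/2}e^{-\mathrm i\psi_l}$, and
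$$r_{l+1}e^{\mathrm i\psi_{l+1}}=r_l\lambda^{1/2}\big(e^{\mathrm i\psi_l}-k_le^{-\mathrm i\psi_l}\big).\tag{23}$$
Let $k_l^\circ$ be the ratio in (1), with the same polynomials but with data $z^\circ$. Summing geometric series and using $n\theta_n\in\pi\mathbb Z$ gives
$$k_l^\circ=\frac{\cos2\psi_l+\eta_l}{1+\eta_l\cos2\psi_l},\qquad\eta_l=-\frac{G\sin l\theta_n}{(n-l)\sin\theta_n},\qquad G=\cos(2\arg Z+\theta_n).\tag{24}$$

Put $\chi_j=-G\sin^2(j\theta)/\sin\theta$. Then $\chi_{j+1}=\chi_j-G\sin(2j+1)\theta$, and $1/\chi_j=O_p(1)$ for $1\le j\le m$. We prove by induction on $j\le m$ that
$$\Phi_{2j}\in U^j+n^{-1}\mathcal C_{j-1},\qquad\Phi^*_{2j}-\Phi_{2j}\in n^{-2}\mathcal C_{j-1},\qquad n^jr_{2j+1}=\prod_{i=1}^j2|\chi_i|\sin\theta+o_p(1),\tag{25}$$
and, when $j<m$, that
$$\psi_{2j+1}=\theta_n/2-\chi_j/n+o_p(1/n)\pmod\pi.\tag{26}$$
These statements hold for $j=0$. Assume them for some $j<m$. Put $P=\Phi_{2j}\in\mathcal C_j$ and $\Delta=\Phi_{2j}^*-P\in n^{-1}\mathcal C_j$.

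*Step 3: the odd stage.* Let $l=2j+1$. We show that
$$k_l=k_l^\circ+o_p(1/n).\tag{27}$$
By (22) and (25), the denominators of $k_l$ and $k_l^\circ$ have exact order $n^{2(m-j)}$ in probability, and their ratio tends to one. By (24) and (26), $k_l^\circ-\cos\theta_n=O_p(1/n)$. So it suffices to show that the numerator minus $\cos\theta_n$ times the denominator changes by $o_p(n^{2(m-j)-1})$ when $z$ is replaced by $z^\circ$.

For the terms containing $\Delta$ this follows from (22). With $y=Pz$, the other terms are
$$\frac1n\sum_{t=1}^{n-l}\{2y_ty_{t+1}-(y_t^2+y_{t+1}^2)\cos\theta_n\}=\frac1n\sum_{t=1}^{n-l}y_{t+1}(Uy)_t+\frac{B}{n},$$
where $B$ is a quadratic form in the end values of $y$. By (22), the change in $B/n$ has the required order.

The sum on the right vanishes for $z^\circ$. If $j<m-1$, then $Uy=o_p(n^{m-j-1})$ by (21), which suffices. If $j=m-1$, then $Uy$ is a finite moving average of $e$ with $O_p(1)$ coefficients, plus $o_p(1)$. Also $y=Pz^\circ+o_p(n)$ and $n^{-1}\sum\lambda^te_t\to0$. So the normalized sum is $o_p(n)$, as required. This proves (27).

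Thus $k_l=\cos2\psi_l+\eta_l\sin^22\psi_l+o_p(1/n)$, and the bracket in (23) equals
$$\mathrm ie^{-\mathrm i\psi_l}\sin2\psi_l\,\{1+\mathrm i\eta_l\sin2\psi_l+o_p(1/n)\}.$$
Hence $r_{l+1}=r_l(\sin\theta+o_p(1))$ and $\psi_{l+1}=\pi/2+\xi$ modulo $\pi$, where $\xi=\chi_{j+1}/n+o_p(1/n)$.

*Step 4: the even stage.* Put
$$S=x\Phi_l+\Phi_l^*=(x^2-2k_lx+1)P+(1-k_lx)\Delta\ \in\ U^{j+1}+n^{-1}\mathcal C_j.$$
The number $1+k_{l+1}$ equals $\langle S,S\rangle_{l+1}$ divided by the denominator of $k_{l+1}$. By (21) and (22), it is $O_p(n^{-2})$. Since
$$\Phi_{l+1}=S-(1+k_{l+1})\Phi_l^*,\qquad\Phi^*_{l+1}=S-(1+k_{l+1})x\Phi_l,$$
the first two parts of (25) hold for $j+1$. Up to sign, the bracket in (23) is now $2\xi+O_p(n^{-2})$. This gives the third part.

If $j+1<m$, then (22) also applies to $S$, and $|S(\lambda)|$ has exact order $n^{-j-1}$. Hence
$$1+k_{l+1}=(1+k^\circ_{l+1})(1+o_p(1))=2\xi^2(1+o_p(1)).$$
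The bracket is then $\pm2\xi\{1-\mathrm i\xi+o_p(1/n)\}$, which gives (26) for $j+1$. The induction is complete.

*Step 5: the final residuals.* By (21) and (25), both $\Phi_{2m}z$ and $\Phi^*_{2m}z$ equal
$$e_{t+2m}+\operatorname{Re}\{Z\Phi_{2m}(\lambda)\lambda^t\}+o_p(1).$$
The sinusoid has power $|Z|^2r_{2m+1}^2/2$, which tends in distribution to
$$v\,\mathcal E\cdot4^m\cos^{2m}\Omega\prod_{j=1}^m\sin^4j\theta=H.$$
It is asymptotically orthogonal to the innovations. So the residuals have limiting mean square $1+H$ and limiting lag-one product moment $H\cos\theta$. The theorem follows from (1) and the first assertion of Theorem 1. ∎

*Proof of necessity in Theorem 3.* If (10) fails, then for some $c$ the process of Theorem 4 belongs to $\Theta_p(\delta_n)$ along a subsequence. Almost surely $H>0$. For $p=2m$, the variance estimate tends to $1+H>1$. For $p=2m+1$, the true value of $\phi_p$ is zero, while $\hat\phi_p=k_p$ has a strictly positive limit. ∎

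For example, in the AR(2) model with roots $(1-c/n^2)e^{\pm\mathrm i\theta_n}$, the variance estimate tends to $1+(\sin^2\theta/2c)X^2$, where $X$ is standard normal.

For $p=2m+1$, bounded convergence gives the bias at the critical margin:
$$\mathrm E(\hat\phi_p-\phi_p)\to\cos\theta\;\mathrm E\frac{H}{1+H}>0.$$
Letting first $c\to0$ and then $\theta\to0$ shows that, over the whole admissible region,
$$\liminf_{n\to\infty}\ \sup_\phi\ \mathrm E(\hat\phi_p-\phi_p)\ge1\qquad(p=3,5,7,\dots).$$

## 5. CONCLUDING REMARKS

The agreement between the Burg and least squares biases is not uniform over stationary models. It breaks down at very sharp spectral peaks, where the end effect in the early stages leaves a sinusoid in the residuals. The exponent has a simple reading. An $m$-fold complex pair produces an oscillation of amplitude $\delta^{1/2-m}$, and each pair of Burg stages reduces it by a factor of order $1/n$. The fit is consistent exactly when what remains is negligible beside the innovations.

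Theorem 1 uses no probability model. It implies that, for any data, $\hat\sigma_p^2$ is at most $1+C\varepsilon/h$ times the residual mean square of the best monic filter of degree $p$ with zeros in $|x|\le1-h$, provided $\varepsilon/h$ is small.

The probabilistic results assume Gaussian innovations, a known mean and a fixed order. For even $p$, the threshold in Theorem 3 is sharp for the pair $(\hat\phi,\hat\sigma_p^2)$, but we have not determined the threshold for $\hat\phi$ alone. For even $p\ge4$, the coefficients are consistent under (10). They are not uniformly consistent at margins of order $n^{-(p-2)/(p-3)}$, by Theorem 4 with $m=p/2-1$ and the bound $|k_{p-1}|\le|\hat\phi_{p-1}|+C|\hat\phi_p|$.
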